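# Explicit Restricted $p$-Isometries for Low-Rank and Partially Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

We construct, in deterministic polynomial time, $n^{1+o(1)}r^3$ linear measurements of $n\times n$ matrices that have the restricted $p$-isometry property of rank $r$, with arbitrarily small constant and for all $p\in(0,1]$ at once. This answers a challenge of Foucart with the optimal exponent of $n$. For moderately rectangular matrices, the dependence on $r$ is also nearly optimal. For tensors of order $T$ and sensing tensors of bounded rank, $n^{1+o(1)}$ measurements are possible for $p\in(0,2]$ exactly when $p\le 2/T$.

## 1. Introduction

The restricted $p$-isometry property ($p$-RIP) of Chartrand and Staneva [2] compares the $\ell_p$ quasi-norm of the measurements with the Euclidean norm of the signal. Bi, Kong, and Xiu [1] showed that it guarantees the recovery of partially sparse vectors, and they proposed carrying the theory over to low-rank matrices. Matrix versions of the property yield recovery by nuclear norm and Schatten-$p$ minimization [3–5]. When the constant is small, they also yield recovery from the signs of the measurements [6].

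The measurement maps in these works are random. For sparse vectors, explicit restricted isometries come from coherence estimates and from the finer constructions in [7, 8]. For $n\times n$ matrices of rank $r$, Foucart [9, Section 6] reported knowing no simple deterministic construction below the trivial size $n^2$. He posed the challenge of achieving the property for $p=1$ with $n^\lambda r^\mu\ll n^2$ deterministic measurements, of rank one or unrestricted. The closest deterministic results have different conclusions. The algebraic measurements of [10] give exact recovery without an isometry estimate, and the expander sampling results of [11, 12] require bounded factorization norm or incoherence.

Theorem 8 meets this challenge with
$$
m\le nr^3\exp\!\big(O((\ln\ln n)^2)\big)
$$
measurements. For every matrix of rank at most $r$, the empirical distribution of these measurements is close to Gaussian. Since $m\ge nr$ is necessary, the size is optimal up to $n^{o(1)}$ whenever $r=n^{o(1)}$. It is subquadratic in $n$ for $r\le n^{1/3-\gamma}$, for any fixed $\gamma>0$. Theorem 9 replaces $r^3$ by $r^{1+\gamma}$ for moderately rectangular matrices. Theorem 10 treats tensors and shows that the range $p\le1$ studied in [1] is the exact range in which sensing matrices of bounded rank can have nearly linear size.

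The construction starts from Indyk's method of spreading a vector evenly over small blocks [13], in the form proved by Fawzi, Hayden, and Sen [14]. We apply it on both sides of the matrix and keep a sparse set of block pairs, chosen by an expander as in [11, 12]. Some blocks can remain very large, so the usual expander mixing estimate is insufficient. The new ingredient is Lemma 5, a mixing inequality for square roots that requires only first moments. The use of limited independence in Theorem 9 follows [15, 16].

Section 2 contains the definitions and quoted results. Section 3 gives the constructions and their consequences for recovery. Section 4 states what remains open.

## 2. Preliminaries

We write $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|Z\|_{S_p}^p=\sum_i\sigma_i(Z)^p$. For a finite list, $\mathbb E$ denotes the uniform average, with repetitions counted.

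A tensor has *rank at most $r$* if it lies in $V_1\otimes\cdots\otimes V_T$ for some subspaces with $\dim V_t\le r$. For $T=2$ this is the usual matrix rank.

**Definition 1** ($p$-RIC; see [2, 3]). The restricted $p$-isometry constant $\delta_{r,p}(\mathcal A)$ of a linear map $\mathcal A$ is the least $\delta$ such that
$$
(1-\delta)\|X\|_F^p\le\|\mathcal A(X)\|_p^p\le(1+\delta)\|X\|_F^p
\tag{1}
$$
for all $X$ of rank at most $r$.

We will establish a stronger property.

**Definition 2.** Let $0<\theta\le1$. A list $A_1,\dots,A_m$ is *$(\theta,\varepsilon)$-Gaussian of order $r$* if the following holds for every $X$ of rank at most $r$ with $\|X\|_F=1$: a uniform index $j$ and a standard normal variable $g$ can be coupled so that
$$
\mathbb E\,|\langle A_j,X\rangle-g|^\theta\le\varepsilon .
$$
The associated measurement maps, which differ only by a scalar, are
$$
\mathcal A_p(X)=(mc_p)^{-1/p}\big(\langle A_j,X\rangle\big)_{j\le m},
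\qquad c_p=\mathbb E|g|^p .
\tag{2}
$$

For the partially low-rank model, let $E_1,E_2$ be known subspaces of dimension at most $r_0$, and put $\mathcal P(Z)=P_{E_1^\perp}ZP_{E_2^\perp}$. Only $\mathcal P(X)$ is assumed to have a prescribed small rank. The analogue of the program in [1] is
$$
\min\ \|\mathcal P(Z)\|_{S_p}^p\quad\text{s.t.}\quad \mathcal A(Z)=\mathcal A(X).
\tag{3}
$$

The parameters $\varepsilon,\gamma,T$ are always fixed, and constants may depend on them. The symbol $\Lambda(n)$ denotes a quantity bounded by $\exp(C(\ln\ln(16n))^2)$, where $C$ may change from line to line. A list is *explicit* if a deterministic algorithm computes it in time polynomial in the dimensions, the length of the list, and the number of requested bits.

The following is a weakened form of the key-optimized explicit uncertainty relation in [14], which builds on [13].

**Theorem 3** (see [14]). *There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let $\nu\ge C$ be an integer and $2^{-c\nu}\le\eta<1$. There are explicit unitaries $U_1,\dots,U_t$ on $\mathbb C^{2^\nu}$, with $t\le(\nu/\eta)^C$, and an explicit partition of the coordinates into $2^a$ equal blocks, with $a\ge c\nu$, such that every unit vector $x$ satisfies*
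$$
\mathbb E_k\sum_{\text{blocks }B}\Big|\,\|(U_kx)_B\|_2^2-2^{-a}\Big|\le\eta .
$$

**Theorem 4** (see [17, 18]). *For all $L$ and $d\ge3$, one can compute in polynomial time a $d$-regular bipartite multigraph on $L+L$ vertices whose biadjacency matrix has all nontrivial singular values at most $2\sqrt{d-1}$.*

Write $i\sim j$ for a uniform edge of this graph, and put $\lambda=2/\sqrt d$. For vectors $u_i,v_j$ in a Euclidean space, with means $\bar u,\bar v$, the singular value bound applied in each coordinate gives
$$
\mathbb E_j\big\|\mathbb E_{i:\,i\sim j}u_i-\bar u\big\|_2^2\le\lambda^2\,\mathbb E_i\|u_i\|_2^2,
\tag{4}
$$
$$
\mathbb E_{i\sim j}\langle u_i,v_j\rangle
\le\langle\bar u,\bar v\rangle+\lambda\big(\mathbb E_i\|u_i\|_2^2\;\mathbb E_j\|v_j\|_2^2\big)^{1/2}.
\tag{5}
$$

We also use four standard facts.

**(a)** There is an explicit list of at most $(2N)^\ell$ vectors in $\{\pm1\}^N$ whose coordinates are unbiased and $\ell$-wise independent. It is obtained by evaluating polynomials of degree less than $\ell$ over a binary field.

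**(b)** Let $Y_1,\dots,Y_J$ be independent copies of a centered variable of variance one. Then $J^{-1/2}\sum_sY_s$ can be coupled with a standard normal variable at expected distance at most $\mathbb E|Y_1|^3/\sqrt J$ [19].

**(c)** Let $\Pi$ have $w$ rows and independent entries $\pm w^{-1/2}$. If $W$ has at most $r\le w$ orthonormal columns, then
$$
\big(\mathbb E\|W^\top\Pi^\top\Pi W-I\|^{2\ell}\big)^{1/(2\ell)}\le C_\ell\sqrt{r/w}.
$$
This follows by integrating the tail bound in [20, Theorem 4.6.1].

**(d)** For $0<p\le1$, one has $\sum_i|\sigma_i(Y)^p-\sigma_i(Z)^p|\le\|Y-Z\|_{S_p}^p$ [21].

## 3. Main Results

The first lemma places no bound on the individual matrices or on their second moments. This is what allows us to dispense with incoherence.

**Lemma 5.** *Assign positive semidefinite matrices $F_i$ and $D_j$, all of the same size, to the two sides of a graph from Theorem 4. Let their means be $\bar F$ and $\bar D$. Then*
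$$
\Big(\mathbb E_{i\sim j}\langle F_i,D_j\rangle^{1/2}\Big)^2
\le2\Big(\langle\bar F,\bar D\rangle+\lambda\operatorname{tr}\bar F\,\operatorname{tr}\bar D\Big).
\tag{6}
$$

*Proof.* The claim is trivial if either mean vanishes. Otherwise, by homogeneity, assume $\operatorname{tr}\bar F=\operatorname{tr}\bar D=1$. Put
$$
a_i=(1+\operatorname{tr}F_i)^{1/2},\qquad b_j=(1+\operatorname{tr}D_j)^{1/2}.
$$
By Cauchy–Schwarz, the left side of (6) is at most
$$
\mathbb E_{i\sim j}[a_ib_j]\cdot\mathbb E_{i\sim j}\langle F_i/a_i,\ D_j/b_j\rangle .
$$
The first factor is at most $2$, since $\mathbb E a_i^2=\mathbb E b_j^2=2$. For the second factor, we have
$$
0\preceq\mathbb E_i[F_i/a_i]\preceq\bar F,
\qquad
\mathbb E_i\|F_i/a_i\|_F^2\le\mathbb E_i\frac{(\operatorname{tr}F_i)^2}{1+\operatorname{tr}F_i}\le1,
$$
and the same holds for $D_j/b_j$. The trace inner product is monotone in each argument on positive semidefinite matrices. Thus (5) bounds the second factor by $\langle\bar F,\bar D\rangle+\lambda$. ∎

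Next we iterate Theorem 3, as in [13, 14].

**Lemma 6.** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1/2$ and $b_0\ge(\ln(16n)/\eta)^C$, and put $q=1+\ln\max\{1,\ln n/\ln b_0\}$. There are explicit matrices $S_1,\dots,S_L\in\mathbb R^{b\times n}$, with*
$$
b\le b_0,\qquad L\le2n\,(\ln(16n)/\eta)^{Cq},
$$
*such that $\mathbb E_iS_i^\top S_i=I$ and, for every real matrix $Y$ with $n$ rows,*
$$
\mathbb E_i\Big|\,\|S_iY\|_F^2-\|Y\|_F^2\Big|\le\eta\|Y\|_F^2 .
\tag{7}
$$
*If $V$ has at most $r$ orthonormal columns, then also*
$$
\mathbb E_i\|V^\top S_i^\top S_iV-I\|\le r^2\eta .
\tag{8}
$$

*Proof.* If $n\le b_0$, take the identity alone. Otherwise, pad to dimension $2^\nu$, where $\nu=\lceil\log_2n\rceil$. Apply Theorem 3 with error $\eta/\nu$, and replace $x$ by the list of vectors $2^{a/2}(U_kx)_B$. Repeat this operation on every resulting vector, with the same error, while its length exceeds $b_0/2$. The lower bound on $b_0$ ensures that Theorem 3 remains applicable.

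Each round multiplies the logarithm of the length by at most $1-c$. There are therefore $O(q)$ rounds, and at most $\nu$ of them. This gives the bound on $L$.

Each round preserves the mean squared norm and adds at most $(\eta/\nu)\|x\|_2^2$ to its mean absolute deviation. Stacking real and imaginary parts gives real matrices with $\mathbb E_iS_i^\top S_i=I$ that satisfy (7) for a single column. Summing over columns proves (7) in general.

By polarization, every entry of $V^\top S_i^\top S_iV-I$ has mean absolute value at most $\eta$. Summing over the entries proves (8). ∎

For fixed $\eta$, the least permitted $b_0$ gives $b\le\Lambda(n)$ and $L\le n\Lambda(n)$. We call the resulting list the *standard family* in dimension $n$.

The next lemma reduces the problem to preserving the norm on small blocks.

**Lemma 7.** *Fix $T\ge2$, $\theta\in(0,1]$, and $\varepsilon\in(0,1)$.*

(i) *Let $\mathcal B_\omega=B_{\omega,1}\otimes\cdots\otimes B_{\omega,T}$, $\omega\in\Omega$, be explicit maps whose factors have at most $b$ rows. Suppose that*
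$$
\mathbb E_\omega\big|\,\|\mathcal B_\omega X\|_F-1\big|^\theta\le\varepsilon/2
\tag{9}
$$
*for every unit $X$ of rank at most $r$. Then there is an explicit $(\theta,\varepsilon)$-Gaussian list of order $r$ and length at most $|\Omega|(2b)^C$. Each member is a sum of $J$ product tensors. Here $C$ and $J$ depend only on $T,\theta,\varepsilon$.*

(ii) *Every $(\theta,\varepsilon)$-Gaussian list of order $r$ satisfies $\delta_{r,p}(\mathcal A_p)\le8\varepsilon^{1/3}$ for all $0<p\le\theta$.*

*Proof.* (i) Pad every factor to $b$ rows. For $s\le J$ and $t\le T$, let $\xi_{s,t}$ range independently over the four-wise independent list in $\{\pm1\}^b$ from (a). Take all tensors
$$
J^{-1/2}\sum_{s=1}^J\ \bigotimes_{t=1}^T B_{\omega,t}^\top\xi_{s,t}.
\tag{10}
$$
There are at most $|\Omega|(2b)^{4TJ}$ of them.

For vectors $z_i$ and four-wise independent signs $\xi(i)$, direct expansion gives
$$
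\mathbb E\Big\|\sum_i\xi(i)z_i\Big\|_2^4\le3\Big(\sum_i\|z_i\|_2^2\Big)^2 .
$$
Fix $\omega$ and put $Z=\mathcal B_\omega X$. The variable $Y_s=\langle\bigotimes_t\xi_{s,t},Z\rangle$ is centered, and applying this inequality in each factor yields
$$
\mathbb EY_s^2=\|Z\|_F^2,\qquad \mathbb EY_s^4\le3^T\|Z\|_F^4 .
\tag{11}
$$
By (b), conditionally on $\omega$, the measurement (10) can be coupled with $\|Z\|_F\,g$ at expected distance at most $3^T\|Z\|_F/\sqrt J$.

Inequality (9) gives $\mathbb E_\omega\|Z\|_F^\theta\le2$. By concavity and subadditivity of $u\mapsto u^\theta$, the quantity in Definition 2 is at most
$$
2(3^T/\sqrt J)^\theta+\varepsilon/2 .
$$
A sufficiently large constant $J$ proves (i).

(ii) Write $z=\langle A_j,X\rangle$, $\Delta=|z-g|$, and $\rho=\varepsilon^{1/3}$. If $\Delta\le\rho|g|$, then $\big||z|^p-|g|^p\big|\le\rho|g|^p$. In every case, this difference is at most $\Delta^p\le1+\Delta^\theta$. Moreover,
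$$
\Pr(\Delta>\rho|g|)\le\Pr(|g|<\rho)+\Pr(\Delta>\rho^2)\le\rho+\varepsilon/\rho^2=2\rho .
$$
For $p\le1$ we have $1/2\le\mathbb E\min(|g|,1)\le c_p\le1$. Hence
$$
\big|\mathbb E|z|^p-c_p\big|\le\rho+2\rho+\varepsilon\le4\rho\le8\rho\,c_p .
$$
This proves (ii). ∎

We can now prove the main theorem.

**Theorem 8.** *Fix $\varepsilon\in(0,1)$. For all $1\le r\le n$, there is an explicit list of*
$$
m\le nr^3\Lambda(n)
$$
*matrices in $\mathbb R^{n\times n}$ that is $(1,\varepsilon)$-Gaussian of order $r$. Their ranks are bounded in terms of $\varepsilon$ alone. In particular,*
$$
\delta_{r,p}(\mathcal A_p)\le8\varepsilon^{1/3}\qquad\text{for all }p\in(0,1].
$$
*There is also an explicit list of $m\le nr^3\Lambda(n)$ matrices $u_jv_j^\top$ such that, for all $p\in(0,1]$ and all $X$ of rank at most $r$,*
$$
\frac1{10}\|X\|_F^p\le\frac1m\sum_{j=1}^m|u_j^\top Xv_j|^p\le\frac{11}{10}\|X\|_F^p .
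\tag{12}
$$

*Proof.* Put $\eta=(\varepsilon/16)^2$, and let $S_1,\dots,S_L$ be the standard family in dimension $n$. Take two graphs $G_1,G_2$ from Theorem 4 on $L+L$ vertices, with respective degrees
$$
w=\lceil8r/\eta^2\rceil,\qquad d=4r^2 .
$$
Their parameters satisfy $\lambda_1^2\le\eta^2/(2r)$ and $\lambda_2=1/r$. Let $W_j\in\mathbb R^{bw\times n}$ be the vertical stack of the matrices $w^{-1/2}S_l$ over the neighbors $l$ of $j$ in $G_1$.

Fix a unit $X$ of rank at most $r$. Write $X=YV^\top$, where $V$ has $r$ orthonormal columns and $\|Y\|_F=1$. For each edge $(i,j)$ of $G_2$, consider the block
$$
Z_{ij}=S_iXW_j^\top .
$$

**Step 1: the error on the right.** Put
$$
R_l=V^\top S_l^\top S_lV,\qquad Q_j=V^\top W_j^\top W_jV .
$$
Then $\mathbb E_lR_l=I$, and $Q_j$ is the average of $R_l$ over the neighbors of $j$ in $G_1$. We claim that there are positive semidefinite matrices $D_j$ with
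$$
-D_j\preceq Q_j-I\preceq D_j,\qquad \mathbb E_jD_j\preceq5\eta I .
\tag{13}
$$

Call $l$ *heavy* if $\operatorname{tr}R_l>2r$. By (7), $\mathbb E_l|\operatorname{tr}R_l-r|\le\eta r$, so at most an $\eta$ fraction of the indices are heavy. Write $R_l=R_l'+R_l''$, where $R_l''=R_l$ for heavy $l$ and $R_l''=0$ otherwise. Let $\bar R',\bar R''$ be the corresponding means and $Q_j',Q_j''$ the corresponding neighborhood averages.

For a unit vector $v\in\mathbb R^r$, applying (7) to $Vv$ gives
$$
v^\top\bar R''v\le\Pr(l\text{ is heavy})+\mathbb E_l\big|\,\|S_lVv\|_2^2-1\big|\le2\eta .
$$
Thus $\bar R''\preceq2\eta I$.

Next put $\Delta_j=Q_j'-\bar R'$. Since $(R_l')^2\preceq2rR_l'$, inequality (4) gives
$$
\mathbb E_j\|\Delta_jv\|_2^2\le\lambda_1^2\,\mathbb E_l\|R_l'v\|_2^2\le2r\lambda_1^2\le\eta^2 .
$$
The matrix absolute value satisfies $v^\top|\Delta_j|v\le\|\Delta_jv\|_2$, so $\mathbb E_j|\Delta_j|\preceq\eta I$.

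Finally, $Q_j-I=\Delta_j+Q_j''-\bar R''$, and $\mathbb E_jQ_j''=\bar R''$ by regularity. Therefore
$$
D_j=|\Delta_j|+Q_j''+\bar R''
$$
satisfies (13).

**Step 2: sampling the block pairs.** Put $F_i=Y^\top S_i^\top S_iY$. Then $\|Z_{ij}\|_F^2=\langle F_i,Q_j\rangle$ and $\operatorname{tr}\bar F=1$. By (13),
$$
\Big|\,\|Z_{ij}\|_F-\sqrt{\operatorname{tr}F_i}\,\Big|
\le|\langle F_i,Q_j-I\rangle|^{1/2}\le\langle F_i,D_j\rangle^{1/2}.
$$
We also have $\langle\bar F,\bar D\rangle\le5\eta$ and $\operatorname{tr}\bar D\le5\eta r$. Lemma 5, applied to $G_2$, bounds the edge average of the last square root by $\sqrt{20\eta}$. By (7), $\mathbb E_i|\sqrt{\operatorname{tr}F_i}-1|\le\eta$. Consequently,
$$
\mathbb E_{i\sim j}\big|\,\|Z_{ij}\|_F-1\big|\le6\sqrt\eta .
\tag{14}
$$

**Step 3: passing to scalar measurements.** Let $S_1',\dots,S'_{L'}$ be the standard family in dimension $bw$. Then $L'\le r\Lambda(n)$. For any block $Z$, inequality (7) implies
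$$
\mathbb E_l\big|\,\|Z(S_l')^\top\|_F-\|Z\|_F\big|\le\eta\|Z\|_F .
$$
Together with (14), this shows that the maps
$$
\mathcal B_{ijl}X=S_iX(S_l'W_j)^\top
$$
satisfy
$$
\mathbb E\big|\,\|\mathcal B_{ijl}X\|_F-1\big|\le6\sqrt\eta+\eta(1+6\sqrt\eta)\le8\sqrt\eta=\varepsilon/2 .
\tag{15}
$$
There are $LdL'\le nr^3\Lambda(n)$ such maps. Their factors have at most $\Lambda(n)$ rows and do not depend on $X$. Lemma 7 proves the first assertion.

For (12), take $\varepsilon=1/5$ and use (10) with $J=1$. Hölder's inequality and (11) give
$$
\tfrac19\|Z\|_F^p\le\mathbb E|Y_1|^p\le\|Z\|_F^p .
$$
Since $|u^p-1|\le|u-1|$ for $u\ge0$, inequality (15) places the mean of $\|\mathcal B_{ijl}X\|_F^p$ in $[9/10,11/10]$. This proves (12). ∎

When one side of the matrix is longer, its blocks can index many different sketches of the shorter side. This improves the dependence on the rank.

**Theorem 9.** *Fix $\varepsilon,\gamma\in(0,1)$. There is a constant $C$ such that, for all $r\le n_2\le n_1$, there is an explicit $(1,\varepsilon)$-Gaussian list of order $r$ in $\mathbb R^{n_1\times n_2}$ of length*
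$$
m\le r^{1+\gamma}\big(n_1+n_2^{1+\gamma}r^C\big)\Lambda(n_1).
$$
*In particular, if $n_1\ge n_2^{1+\gamma}r^C$, then $m\le n_1r^{1+\gamma}\Lambda(n_1)$.*

*Proof.* Put $\eta=(\varepsilon/16)^2$ and $\ell=\lceil1/\gamma\rceil$. Apply Lemma 6 in dimension $n_2$, with error $\eta/r^2$ and
$$
b_0=\max\big\{n_2^{\gamma/(8\ell)},\ (r^2\ln(16n_2)/\eta)^C\big\}.
$$
The parameter $q$ is now bounded by a constant. Call the resulting matrices $\tilde S_l\in\mathbb R^{b\times n_2}$.

Set $w=\lceil C_\ell^2\eta^{-2}r^{1+1/\ell}\rceil$, with $C_\ell\ge1$ as in (c). Let $\Pi$ range over the $w\times b$ matrices with $4\ell$-wise independent entries $\pm w^{-1/2}$ supplied by (a). List the products $\Pi\tilde S_l$ as $W_1,\dots,W_{L_2}$. There are at most $(2wb)^{4\ell}$ choices of $\Pi$, so $L_2\le Cn_2^{1+\gamma}r^C$.

Fix $V$ with $r$ orthonormal columns. For each $l$, let the columns of $W$ be an orthonormal basis of the range of $\tilde S_lV$. The expression
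$$
\operatorname{tr}\big(W^\top\Pi^\top\Pi W-I\big)^{2\ell}
$$
has degree at most $4\ell$ in the entries of $\Pi$, so its mean is the same as for independent signs. Fact (c) therefore gives
$$
\mathbb E_\Pi\|W^\top\Pi^\top\Pi W-I\|\le C_\ell\,r^{1/(2\ell)}\sqrt{r/w}\le\eta .
$$
Combining this with (8), the matrices $Q_j=V^\top W_j^\top W_jV$ satisfy
$$
\mathbb E_j\|Q_j-I\|\le\eta+\eta(1+\eta)\le3\eta .
\tag{16}
$$

Let $S_1,\dots,S_{L_1}$ be the standard family in dimension $n_1$. For $1\le\omega\le\max(L_1,L_2)$, pair $i\equiv\omega\pmod{L_1}$ with $j\equiv\omega\pmod{L_2}$. Each marginal distribution is at most twice the uniform one. With $X=YV^\top$, $F_i$, and $Z_{ij}$ as before, Cauchy–Schwarz and (16) give
$$
\mathbb E_\omega\big|\,\|Z_{ij}\|_F-1\big|
\le2\eta+\mathbb E_\omega\big(\operatorname{tr}F_i\,\|Q_j-I\|\big)^{1/2}
\le2\eta+\sqrt{12\eta}\le6\sqrt\eta .
$$
This is the estimate (14). Step 3 of the preceding proof, now in dimension $w$, produces at most $\max(L_1,L_2)\,w\,\Lambda(n_1)$ measurements. ∎

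Any map with $\delta_{r,p}<1$ is injective on the matrices whose rows lie in a fixed $r$-dimensional space. Hence $m\ge n_1r$, and the last bound in Theorem 9 is optimal up to the factor $r^\gamma\Lambda(n_1)$.

The next theorem identifies the role of $p$.

**Theorem 10.** *Fix $T\ge2$ and consider tensors in $(\mathbb R^n)^{\otimes T}$.*

(i) *For fixed $\varepsilon\in(0,1)$, there is an explicit $(2/T,\varepsilon)$-Gaussian list of order $r$ and length*
$$
m\le n\,(r\ln(16n))^{C\ln\ln(16n)} .
$$
*Each member is a sum of a bounded number of product tensors. Thus, for fixed $r$, the $p$-RIP holds for all $p\le2/T$ with $m=n^{1+o(1)}$.*

(ii) *Let $0<p\le2$. Suppose that each of the $m$ sensing tensors of $\mathcal A$ is a sum of at most $J$ product tensors, and that $\delta=\delta_{1,p}(\mathcal A)<1$. Then*
$$
m\ge\frac{1-\delta}{1+\delta}\Big(\frac nJ\Big)^{pT/2}.
$$

*Proof.* (i) Apply Lemma 6 with error $\eta/r^2$ and the least permitted $b_0$. Use the same index in every factor, setting $\mathcal B_i=S_i^{\otimes T}$.

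Let $X$ be a unit tensor in the product of the ranges of $V_1,\dots,V_T$, each of which has at most $r$ orthonormal columns. Put
$$
e_i=\max_t\|V_t^\top S_i^\top S_iV_t-I\| .
$$
By (8), $\mathbb Ee_i\le T\eta$. Eigenvalues multiply under tensor products, so
$$
(1-e_i)_+^T\le\|\mathcal B_iX\|_F^2\le(1+e_i)^T .
$$
With $\theta=2/T$, the mean value theorem and the bound $\theta^{-\theta}\le2$ give
$$
\big|\,\|\mathcal B_iX\|_F-1\big|^\theta\le2e_i^\theta(1+e_i)^{1-\theta}.
$$
By Hölder's inequality, the mean of the right side is at most $2(T\eta)^\theta(1+T\eta)^{1-\theta}$. This is at most $\varepsilon/2$ for a small constant $\eta$, and Lemma 7 applies.

(ii) The upper bound in (1) gives $|\langle A_j,X\rangle|\le(1+\delta)^{1/p}$ for every unit product tensor $X$. Each $A_j$ lies in a product of subspaces of dimension at most $J$. Expanding it in a product orthonormal basis gives
$$
\|A_j\|_F\le J^{T/2}(1+\delta)^{1/p}.
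$$
Now let $X$ be a product of independent uniform unit vectors. Then $\mathbb E\langle A_j,X\rangle^2=n^{-T}\|A_j\|_F^2$. The lower bound in (1) and Jensen's inequality yield
$$
1-\delta\le\sum_j\mathbb E|\langle A_j,X\rangle|^p\le m(1+\delta)(J/n)^{pT/2}.
$$
This proves (ii). ∎

We finish with two consequences for recovery. The first argument is the matrix form of the one in [1, 2], and the second follows [6]. What is new is that both now apply to explicit measurements.

**Corollary 11.** *Let $k\ge1$, and take a Gaussian list of order $r$ from Theorem 8 or 9, with $8\varepsilon^{1/3}\le\delta<1/3$.*

(i) *Suppose $r\ge2r_0+5k$. For every $p\in(0,1]$ and every choice of $E_1,E_2$, each $X$ with $\operatorname{rank}\mathcal P(X)\le k$ is the unique minimizer of (3).*

(ii) *Suppose $r\ge2k$, and let $X$ be a unit matrix of rank at most $k$. Let $\hat X$ be a best rank-$k$ approximation, in Frobenius norm, of*
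$$
M=\frac1{mc_1}\sum_j\operatorname{sign}\big(\langle A_j,X\rangle\big)A_j .
$$
*Then $\|\hat X-X\|_F\le2\sqrt{5\delta}$.*

*Proof.* (i) Suppose that $X+H$ is feasible and has objective value no larger than that of $X$. Let $s_i$ be the singular values of $\mathcal P(H)$. Fact (d), applied to $\mathcal P(X)$ and $-\mathcal P(H)$, gives $\sum_{i>k}s_i^p\le\sum_{i\le k}s_i^p$.

Split the singular value decomposition as $\mathcal P(H)=H_0+H_1+\cdots$, with the first $k$ terms in $H_0$ and successive groups of $4k$ terms in the others. Then
$$
\sum_{j\ge2}\|H_j\|_F^p\le(4k)^{p/2-1}\sum_{i>k}s_i^p\le4^{p/2-1}\|H_0\|_F^p\le\tfrac12\|H_0\|_F^p .
$$
The matrix $H_*=(H-\mathcal P(H))+H_0+H_1$ has rank at most $2r_0+5k$, and its three summands are orthogonal. Since $\mathcal A_p(H)=0$,
$$
(1-\delta)\|H_*\|_F^p\le\sum_{j\ge2}\|\mathcal A_p(H_j)\|_p^p\le\tfrac12(1+\delta)\|H_*\|_F^p .
$$
As $\delta<1/3$, this forces $H_*=0$. Hence $H_0=0$, so $\mathcal P(H)=0$ and $H=H_*=0$.

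(ii) Let $M'$ be the orthogonal projection of $M$ onto the space of matrices whose columns lie in the sum of the column spaces of $X$ and $\hat X$. Every matrix in this space has rank at most $2k$. Inequality (1) with $p=1$ gives $\|M'\|_F\le1+\delta$ and $\langle M',X\rangle\ge1-\delta$. Therefore
$$
\|M'-X\|_F^2\le4\delta+\delta^2\le5\delta .
$$
The matrix $\hat X$ is at least as close to $M$ as $X$ is. Both lie in the same subspace as $M'$, so $\hat X$ is also at least as close to $M'$. The triangle inequality completes the proof. ∎

## 4. Final Remark

For $0<p\le1$ and rank $n^{o(1)}$, explicit restricted $p$-isometries now match the size of random ones up to a subpolynomial factor. Restricting such a map to matrices $xe_1^\top$ gives an almost isometric embedding of $\ell_2^n$ into $\ell_p^m$. Removing the factor $\Lambda(n)$ would therefore require explicit almost Euclidean sections of proportional dimension.

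The dependence on the rank for square matrices is not settled. Theorem 8 gives $r^3$, whereas random maps achieve $r$, and it gives no saving once $r\ge n^{1/3}$. One factor of $r$ comes from the groups in Step 1, and the other two come from the spectral estimate in Step 2. Finally, Theorem 10(ii) shows that any construction of nearly linear size for $1<p\le2$ must use sensing matrices of growing rank.
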